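# How Many Testable Implications Can Overidentification Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tian, and Pearl (2014) test a linear structural equation model by identifying its coefficients one equation at a time and checking the conditions left over. They ask whether their algorithm is complete. We determine the reach of this strategy, to leading exponential order, for models with one degree of freedom. Such a model imposes a single irreducible constraint on the covariance matrix. With $n$ variables, $N=\binom n2$, and feedback allowed, identifiable models impose $(27/4)^{(1+o(1))N}$ distinct constraints of this kind. Sound runs of the algorithm find $(16/e)^{(1+o(1))N}$. The base $16/e$ cannot be raised by any method that uses vanishing covariances of partial residuals to solve for the coefficients of $o(n)$ equations at a time. This holds even if the method solves nonlinear systems and may replace the graph by an equivalent one. For almost every constraint, some step of such a method must handle more than $n/15$ equations jointly. For recursive models, in contrast, the algorithm attains the optimal base, which is $4$. The counts also give tight exponential rates for the number of irreducible polynomial tests needed to detect whether an unknown model has any equality constraint.

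## Introduction

A linear structural equation model (SEM) restricts the covariance matrix of its variables, and a violated restriction refutes the model. Conditional independences are the best known restrictions, but there are many others. Chen, Tian, and Pearl (2014), henceforth CTP, gave an algorithm for listing some of them. Their Algorithm 2 identifies a set of coefficients in one structural equation, uses the resulting residual as an instrument for other equations, and reports a constraint whenever an instrument is left over. They left its completeness open and suggested using its output in causal discovery.

The algorithm is now known to miss constraints on small graphs (van Ommen and Mooij 2017), and its identification step has been strengthened several times. Small examples do not show how much is missed, however, or whether further refinements could close the gap.

We answer these questions by counting. Different lists of equations can describe the same model, so we consider models with one degree of freedom, whose constraint is a unique irreducible polynomial. We count these polynomials, which means that equivalent graphs are counted once. A method receives credit for a constraint if it finds the constraint from any graph that defines it, including an underidentified one.

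On $n$ labeled variables, with $N=\binom n2$, each count has the form $c^{(1+o(1))N}$. Theorem 3 gives the bases $c$.

| Models with one degree of freedom | All constraints | Found by Algorithm 2 |
|---|---|---|
| Recursive and bow-free | $2$ | $2$ |
| Recursive | $4$ | $4$ |
| Identifiable, feedback allowed | $27/4=6.75$ | $16/e\approx5.886$ |

The first two rows assert equal exponential rates, which is weaker than completeness. The last row shows that, with feedback, the algorithm finds an exponentially small fraction of the constraints.

Our main result is that $16/e$ is a limit of the underlying strategy. We define a class of derivations that use vanishing covariances of partial residuals to solve for coefficients from at most $k$ equations per step. The steps may be nonlinear and may have several solutions. These derivations reach at most $(16/e)^Ne^{kn+O(n\log n)}$ constraints. Algorithm 2 has $k=1$ and already attains the rate available for every $k=o(n)$.

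## Related Work

Algorithm 2 builds on the half-trek criterion of Foygel, Draisma, and Drton (2012). Chen (2016) and Weihs et al. (2018) extended the criterion to more general subsets of a variable's incoming edges. Chen, Pearl, and Bareinboim (2016) introduced the auxiliary variables that we use below. These edgewise and auxiliary instrument steps fall within our class with $k=1$. Our bound does not cover conditional instruments (Chen, Kumor, and Bareinboim 2017), the determinantal steps of Weihs et al. (2018), or general symbolic computation (Hollering, Misra, and Sturma 2026). Any method confined to recursive graphs is limited to base $4$.

The closest work is by van Ommen and Mooij (2017) and van Ommen and Drton (2022). The former observed that Algorithm 2 omits pairs of nodes not joined by a half-trek, and gave a generically complete list of constraints for half-trek identifiable graphs. The latter enumerated 398 recursive one-constraint classes on five nodes, up to isomorphism, of which 18 have no half-trek identifiable member. We know of no earlier asymptotic count of these constraints. For comparison, at most $4^n$ constraints are vanishing minors (Sullivant, Talaska, and Draisma 2010).

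Franquesa Monés, Zhang, and Uhler (2026) proved exponential lower bounds on the number of conditional independence tests in causal discovery. There are only $2^{O(n)}$ such tests, whereas our bounds for polynomial tests have order $2^{\Theta(n^2)}$.

Lemma 6 adapts an argument from coding theory, in which symmetry forces a sharp threshold and a dimension count locates it (Kudekar et al. 2017).

## Preliminaries

A graph $G=(V,D,B)$ has $n$ labeled nodes, directed edges $D$, and bidirected edges $B$. There are no self-loops, so $3N$ edges are possible. The graph is *recursive* if it has no directed cycle. It is *bow-free* if no pair is joined by both a directed and a bidirected edge. We write $Pa$, $Sib$, and $An$ for parents, bidirected neighbors (siblings), and ancestors. Each node is its own ancestor. The *head* of $p\to v$ is $v$.

The model is $X=\Lambda^TX+\epsilon$, where $\Lambda=(\lambda_{pv})$ is supported on $D$. The error covariance $\Omega$ is supported on $B$ and the diagonal. The covariance matrix of $X$ is
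$$\Sigma=\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
We do not standardize the variables. Let $\Theta_G$ be the set of complex parameters with $I-\Lambda$ invertible, and extend covariances bilinearly. Real parameters with $\Omega$ positive definite are Zariski dense in $\Theta_G$, so this changes no polynomial identity or generic rank. *Generic* means outside a proper algebraic subset.

Let $M(G)$ be the Zariski closure of the image of $\phi_G$. It is irreducible, and its codimension is the number of *degrees of freedom*, $df(G)$. If $df(G)=1$, then $M(G)$ is the zero set of an irreducible polynomial $f_G$, unique up to a scalar. We call $f_G$ *the constraint of $G$*.

We call $G$ *identifiable* if $\phi_G$ has a rational inverse, and *locally identifiable* if its differential is generically injective. In either case $df(G)=N-|D|-|B|$. A locally identifiable graph with exactly $N$ edges is *tight*.

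We use two standard facts. First, the image of a dense open subset of $\Theta_G$ contains a dense open subset of $M(G)$. Second, if $G$ is locally identifiable, the fiber over a generic point of $M(G)$ has a constant finite size and avoids any given proper algebraic subset of $\Theta_G$. If that size is one, $G$ is identifiable.

Finally, we need a special case of the half-trek criterion (Foygel, Draisma, and Drton 2012, Theorem 1).

**Half-trek criterion, special case.** *Suppose the nodes are ordered so that each $v$ has a set $Y_v$ of earlier non-siblings, together with a bijection from $Y_v$ to $Pa(v)$ that sends each node to itself or to one of its siblings. Then $G$ is identifiable. The half-trek linear system with instruments $Y_v$ holds in the model and has a generically invertible matrix.*

## Obtaining Constraints a Few Equations at a Time

For $L\subseteq D$, define the partial residual, or auxiliary variable,
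$$X_v^L=X_v-\sum_{p\to v\in L}\lambda_{pv}X_p .$$

**Definition 1.** *A* moment condition over $K\subseteq D$ *is an equation $\mathrm{Cov}(X_y^L,X_v^J)=0$, with $L,J\subseteq K$, that holds for all parameters of $G$. Its left side is a polynomial in $\Sigma$ and the coefficients $\lambda_K$. The set $K$ is* determined *if the Jacobian of these polynomials with respect to $\lambda_K$, with $\Sigma$ held fixed, has full column rank at generic parameters.*

**Definition 2.** *A* derivation of width $k$ *is a chain $\emptyset=K_0\subseteq\dots\subseteq K_r$ of determined sets in which each $K_j\setminus K_{j-1}$ has at most $k$ distinct heads. If such a chain ends at $D$, then $G$ is* $k$-solvable.

**Definition 3.** *A derivation* tests the model *if, for a generic symmetric matrix $\Sigma$, the moment conditions over $K_r$ have no solution with $I-\Lambda_{K_r}$ invertible. A polynomial is* $k$-derivable *if it equals $f_G$ for some $G$ with $df(G)=1$ that has a derivation of width $k$ testing the model.*

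For example, take edges $0\to i$ and $0\leftrightarrow i$ for $i=1,2,3$. The moment conditions are the three equations $\mathrm{Cov}(X_i-\lambda_{0i}X_0,\,X_j-\lambda_{0j}X_0)=0$. Their Jacobian has determinant $\pm2\omega_{01}\omega_{02}\omega_{03}$, but no nonempty proper subset of $D$ is determined. This graph is 3-solvable and not 2-solvable.

To relate the definitions to Algorithm 2, call a run *sound* if every equation it uses or outputs holds in the model and every matrix it inverts is generically invertible there. The qualification is needed. Take $p_1\leftrightarrow y\leftrightarrow p_2$, with $p_i\to v$ and $p_i\leftrightarrow v$ for $i=1,2$. The two directed edges form separate connected edge sets. Theorem 1 of CTP, read literally, then gives $\sigma_{yv}=\lambda_{p_1v}\sigma_{yp_1}$, which omits the term for $p_2$. The problem does not arise when each edge set contains all edges into its head.

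We say that Algorithm 2 *finds* $f_G$ if some sound run on a graph with that constraint outputs an equation that is not an identity in $\Sigma$.

**Lemma 1.** *(i) Every constraint found by Algorithm 2 is 1-derivable. (ii) The set $D$ is determined if and only if $G$ is locally identifiable. In that case, if $df(G)=1$, then $f_G$ is $n$-derivable.*

*Proof.* (i) The algorithm solves a system $\mathbf A\lambda_E=\mathbf b$ for a set $E$ of edges into one node $v$. Each row is a moment condition $\mathrm{Cov}(X_y^L,X_v^E)=0$ with $L$ already identified. Let $K_j$ be the union of the first $j$ edge sets. The rows used up to that point have a block triangular Jacobian with diagonal blocks $-\mathbf A$, so $K_j$ is determined. For generic $\Sigma$, these rows force the coefficients to equal the computed rational functions. An output that is not an identity is a further moment condition that those functions violate.

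(ii) Differentiating the moment conditions along a kernel vector $(d\Lambda,d\Omega)$ of $d\phi_G$ shows that their Jacobian annihilates $d\Lambda$. If $D$ is determined, then $d\Lambda=0$, and hence $d\Omega=0$.

Conversely, the conditions over $D$ include all the required zeros of $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$. Any kernel vector of their Jacobian therefore extends to a kernel vector of $d\phi_G$. A solution of these conditions with $I-\Lambda$ invertible also places $\Sigma$ in $M(G)$, so the chain $\emptyset\subseteq D$ tests the model. □

The proof of (i) is unchanged if a step also subtracts previously identified edges into $v$. It thus covers the later edgewise criteria.

Moment conditions have a graphical description. Let $R(y,L)$ consist of $y$ and the ancestors of all parents $p$ of $y$ with $p\to y\notin L$.

**Lemma 2.** *The equation $\mathrm{Cov}(X_y^L,X_v^J)=0$ holds for all parameters if and only if $R(y,L)$ and $R(v,J)$ are disjoint and no bidirected edge joins them. In that case, for every $p\in Pa(v)$, its derivative with respect to $\lambda_{pv}$ equals $-\mathrm{Cov}(X_y^L,X_p)$ on the model.*

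*Proof.* The variable $X_y^L$ is a linear combination of the errors indexed by $R(y,L)$. When the path coefficients are small and positive, every coefficient in this combination is positive. Taking all free entries of $\Omega$ positive rules out cancellation and proves the first claim.

The derivative formula is immediate if $p\to v\in J$. Otherwise the derivative is zero. So is the covariance, since $An(p)\subseteq R(v,J)$. □

The next lemma shows that underidentified graphs supply no additional derivable constraints.

**Lemma 3.** *Every $k$-derivable polynomial is the constraint of a $k$-solvable graph on the same nodes.*

*Proof.* Take a derivation that tests $G$ and ends at $K$. Define $G'$ to have directed edges $K$, and an edge $u\leftrightarrow v$ whenever $\mathrm{Cov}(X_u^K,X_v^K)$ is not identically zero in $G$. Treating the variables $X_v^K$ as errors turns generic parameters of $G$ into parameters of $G'$ with the same $\Sigma$ and $\lambda_K$. Thus $M(G)\subseteq M(G')$.

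We claim that each moment condition $\mathrm{Cov}(X_y^L,X_v^J)=0$ of $G$ over $K$ also holds in $G'$. If $u\in R_{G'}(y,L)$, then $R_G(u,K)\subseteq R_G(y,L)$. For $u=y$ this follows from $L\subseteq K$, and otherwise it follows from $An_G(u)\subseteq R_G(y,L)$. Likewise, $u'\in R_{G'}(v,J)$ implies $R_G(u',K)\subseteq R_G(v,J)$. By Lemma 2 in $G$, the nodes $u,u'$ are distinct and are not siblings in $G'$. Lemma 2 in $G'$ proves the claim.

Each Jacobian in the derivation therefore has full column rank at some point of $G'$, and hence generically. So $G'$ is $k$-solvable. Every matrix in the image of $\phi_{G'}$ admits a solution of the moment conditions with $I-\Lambda_K$ invertible, while a generic symmetric matrix does not. Hence $M(G')$ is a proper irreducible variety containing the hypersurface $M(G)$, and the two are equal. □

## Bounding the Number of Derivable Constraints

Define
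$$h(s)=(1+s)\ln(1+s)-s\ln s,\qquad \kappa=\int_0^1h(s)\,ds=2\ln2-\tfrac12=0.88629\ldots$$
Note that $e^{2\kappa}=16/e$.

The constant has a simple origin. Suppose the $i$th node solved may choose its parents among all $n$ nodes, but needs equally many instruments among about $i$ predecessors. It has about $\sum_j\binom nj\binom ij=\binom{n+i}{i}$ choices, and the product of these numbers is $e^{(\kappa+o(1))n^2}$.

A real derivation has more freedom. It can use unsolved nodes as instruments, postpone some parents, and solve several nodes together. We show that the first two options do not change the exponent and that the third adds at most $kn$.

Suppose $G$ is $k$-solvable and its directed part has a strongly connected component $C$ with $|C|\ge2$. Let $Z$ consist of $C$ and its descendants. Partition $V$ into
$$S=V\setminus Z,\qquad T=\{v\in Z\setminus C: Sib(v)\cap An(C)=\emptyset\},\qquad U=Z\setminus T .$$
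The set $S$ contains all its ancestors, and $C\subseteq U$. Given an order on $U$, let $Pre(v)$ consist of $S$ and the nodes of $U$ before $v$. Put $r_v=k$ for $v\in C$ and $r_v=k+|T|$ for $v\in U\setminus C$.

**Lemma 4.** *The set $U$ can be ordered so that each $v\in U$ has a set $Q_v\subseteq S\cap Pa(v)\cap Sib(v)$ satisfying*
$$|Pa(v)|\le r_v+|Q_v|+\bigl|Pre(v)\setminus(Sib(v)\cup Y)\bigr| \tag{1}$$
*for every $Y\subseteq U\cap Sib(Q_v)$.*

*Proof.* Fix a derivation ending at $D$. For $v\in Z$, let $\tau(v)$ be the least $j$ such that $K_j$ contains all edges from $Z$ into $v$. Every node of $Z$ has a parent in $Z$, so at most $k$ nodes share a value of $\tau$. Order $U$ by $\tau$, breaking ties arbitrarily.

Fix $v\in U$ and put $K=K_{\tau(v)}$. Let $P\subseteq S$ be the set of parents whose edges into $v$ are not in $K$. Let $W$ be the union of the sets $R(y,L)$ over all moment conditions $\mathrm{Cov}(X_y^L,X_v^J)=0$ over $K$. Since $R(v,J)\supseteq\{v\}\cup P$, Lemma 2 shows that $W$ contains no member and no sibling of $\{v\}\cup P$.

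In particular, none of these sets $R(y,L)$ contains $An(C)$, because $v$ lies in $C$ or has a sibling in $An(C)$. Every parent $p$ of $y$ with $p\to y\notin L$ must therefore lie in $S$. It follows that $R(y,L)\subseteq S\cup\{y\}$, and that $\tau(y)\le\tau(v)$ if $y\in Z$. So $W$ has at most $k$ elements outside $Pre(v)\cup T$.

The Jacobian for $K$ has $|Pa(v)|-|P|$ independent columns indexed by edges into $v$. By Lemma 2, each row restricted to these columns is a linear combination of the vectors $(\mathrm{Cov}(\epsilon_u,X_p))_p$ with $u\in W$. If $v\in C$, the vectors with $u\in T$ vanish, since such a node neither belongs to $An(C)$ nor has a sibling there. Hence
$$|Pa(v)|-|P|\le r_v+|W\cap Pre(v)|.$$
Take $Q_v=P\cap Sib(v)$. The sets $P\setminus Q_v$ and $W\cap Pre(v)$ are disjoint subsets of $Pre(v)\setminus(Sib(v)\cup Y)$, which gives (1). □

**Theorem 1.** *The number of $k$-solvable graphs on $n$ nodes, and hence the number of $k$-derivable constraints, is at most*
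$$\exp\bigl(\kappa n^2+kn+O(n\log n)\bigr),$$
*where the implied constant is absolute.*

*Proof.* By Lemma 3 it suffices to count graphs. By Lemma 1 they have at most $N$ edges.

*Graphs with no large component.* Suppose every strongly connected component has at most $0.8n$ nodes. The squares of the component sizes then sum to at most $0.68n^2$. There are $e^{O(n\log n)}$ ways to choose the components and a topological order on them. After this choice, at most $1.34n^2$ edges are possible. Giving each chosen edge weight $3/5$ bounds the number of subsets of size at most $n^2/2$ by
$$(5/3)^{n^2/2}(8/5)^{1.34n^2}<e^{0.8853n^2}<e^{\kappa n^2}.$$

*Graphs with a large component.* Now suppose $|C|>0.8n$. Fix $C,S,T,U$ and the order from Lemma 4, at a cost of $e^{O(n\log n)}$ choices. Put $a=|S|$, $t=|T|$, and $m=n-t$. List $U$ in order as $v_{a+1},\dots,v_m$.

The edges inside $S$ can be chosen in at most $8^{a^2/2}$ ways. A node of $T$ and a node of $C$ can be joined only by a directed edge out of $C$. The edges touching $T$ therefore have at most
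$$\bigl(2^{|C|}8^{n-|C|}\bigr)^t\le2^{1.4nt}$$
possibilities.

All remaining edges are specified by the *records* of $v_{a+1},\dots,v_m$. The record of $v_i$ lists its parents in $S\cup U$ and its siblings in $Pre(v_i)$.

*Counting one record.* Fix the records before $v=v_i$. Call $p\in S$ *heavy* if it has at least $a/2$ siblings in $U\cap Pre(v)$, and *light* otherwise. This depends only on the earlier records. Give a record of $v$ the weight $2^{-\ell}$, where $\ell$ is its number of light siblings. Put
$$x=x_i=m/i\ge1,\qquad \beta_i=(1+1/x)^m(1+x)^i .$$
We claim that the records that can occur next have total weight at most $(a+1)x^{r_v}\beta_i$.

First consider records for which all members of $Q_v$ are light. By (1) with $Y=\emptyset$, the following integer is nonnegative:
$$\nu=r_v+\#\{\text{light nodes in }Pa(v)\cap Sib(v)\}+|Pre(v)\setminus Sib(v)|-|Pa(v)\setminus T|.$$
The total weight of these records is thus at most the sum of $2^{-\ell}x^\nu$ over all conceivable records. That sum is $x^{r_v}$ times a product with one factor for each other node of $S\cup U$:

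- A light node contributes $x+1+\frac12+\frac12$, according as it is neither parent nor sibling, a parent only, a sibling only, or both.
- Any other node of $Pre(v)$ contributes $x+1+1+1/x=(1+x)(1+1/x)$.
- A later node contributes $1+1/x$.

The product is at most $\beta_i$.

Next consider records for which $Q_v$ contains a given heavy node $p$. Apply (1) with $Y=Sib(p)\cap U\cap Pre(v)$, so that $|Y|\ge a/2$. Now the nonnegative integer is
$$\nu=r_v+|S\cap Pa(v)\cap Sib(v)|+|Pre(v)\setminus(Sib(v)\cup Y)|-|Pa(v)\setminus T|.$$
In the sum of $x^\nu$, a node of $S$ contributes $x+3$ and a node of $Y$ contributes $2(1+1/x)$. The other factors are as before. The sum is at most
$$x^{r_v}\beta_i\left(1+\frac{x-1}{(x+1)^2}\right)^{a}\left(\frac2{1+x}\right)^{a/2}\le x^{r_v}\beta_i,$$
because $\frac{2(x-1)}{(x+1)^2}\le\frac{x-1}{x+1}\le\ln\frac{1+x}2$. There are at most $a$ choices of $p$, which proves the claim.

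*Multiplying the bounds.* A node of $S$ can be a light sibling in at most $\lceil a/2\rceil$ records. Every full sequence of records therefore has weight at least $2^{-a\lceil a/2\rceil}$. The number of sequences is at most
$$2^{a\lceil a/2\rceil}(a+1)^n\prod_{i=a+1}^m x_i^{r_{v_i}}\beta_i .$$

We have $\prod_i x_i\le m^m/m!\le e^n$. The product of $x_i$ over the $j\le n/5$ nodes of $U\setminus C$ is at most $n^j/j!\le(5e)^{n/5}$. Hence
$$\prod_i x_i^{r_{v_i}}\le e^{kn}(5e)^{nt/5}.$$

Also $\ln\beta_i=m\,h(i/m)$, where $h$ is increasing and bounded on $[0,1]$. Put $\alpha=a/m\le1/5$. Since $h(s)\ge s+s\ln(1/s)$,
$$\int_0^\alpha h\ge\alpha^2\left(\tfrac34+\tfrac12\ln\tfrac1\alpha\right)\ge1.55\,\alpha^2 .$$
Therefore $\sum_i\ln\beta_i\le\kappa m^2-1.55a^2+O(n)$.

Collecting terms, the logarithm of the number of graphs is at most
$$\kappa m^2+(2\ln2-1.55)a^2+\left(1.4\ln2+\tfrac15\ln(5e)\right)nt+kn+O(n\log n).$$
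The coefficient of $a^2$ is negative, and that of $nt$ is less than $1.5$. Finally, $\kappa(n^2-m^2)\ge1.8\kappa nt\ge1.5nt$, which gives the bound. □

## Constructing Models with Distinct Constraints

Many graphs can share a constraint, so counting graphs does not by itself give a lower bound. We first show how to recover any tight graph from the constraint of a slightly larger graph. We then construct large families of tight graphs.

### Encoding a Graph in One Constraint

Fix nonempty sets $I_1,\dots,I_q\subseteq V$, repetitions allowed, such that for each $v$ the sets containing $v$ have intersection $\{v\}$. For $|V|\ge2$, any $q\ge2\lceil\log_2|V|\rceil$ is possible: number the nodes in binary and take one set for each value of each digit.

**Definition 4.** *For a graph $H$ on $V$, form $\widehat H$ by adding nodes $\Gamma=\{g_1,\dots,g_q\}$, $w$, and $z$. Add the edges $u\to g_j$ for $u\in I_j$, and $g_j\to w$ for all $j$. Join every other pair that contains a new node by a bidirected edge, except the pair $\{z,w\}$.*

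If $H$ is recursive or bow-free, so is $\widehat H$.

**Theorem 2.** *If $H$ is tight, then $\widehat H$ is identifiable and has one degree of freedom. Distinct tight graphs on $V$ give distinct constraints $f_{\widehat H}$.*

*Proof.* For $\theta=(\Lambda,\Omega)\in\Theta_H$, let $F_j$ be the matrix formed by the columns of $I-\Lambda$ indexed by $I_j$. No new node has a child in $V$, so $\Sigma_{V,V}=\phi_H(\theta)$. Call $\theta$ *good* if all its edge parameters are nonzero and every $F_j^T\Sigma_{V,I_j}$ is invertible. These matrices equal the identity at $\Lambda=0$, $\Omega=I$, so generic $\theta$ is good.

The missing bidirected edges between $I_j$ and $g_j$ say exactly that the coefficient vector of $g_j$ is
$$\lambda_{g_j}=(F_j^T\Sigma_{V,I_j})^{-1}F_j^T\Sigma_{V,g_j}. \tag{2}$$
Let $\Xi$ be the matrix with $\epsilon_\Gamma=\Xi^TX_{V\cup\Gamma}$. Its $j$th column has $1$ at $g_j$, has $-\lambda_{g_j}$ on $I_j$, and is zero elsewhere. Put $\Delta=\Xi^T\Sigma_{V\cup\Gamma,\Gamma}$. The missing bidirected edges between $\Gamma$ and $w$ give $\lambda_w=\Delta^{-1}\Xi^T\Sigma_{V\cup\Gamma,w}$. The missing edge between $z$ and $w$ then gives
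$$\sigma_{zw}=\Sigma_{z,\Gamma}\,\Delta^{-1}\Xi^T\,\Sigma_{V\cup\Gamma,w}. \tag{3}$$

Let $\eta$ list all covariance entries that involve a new node, except $\sigma_{zw}$. Write $\rho_\theta(\eta)$ for the right side of (3). For each good $\theta$, the matrix $\Delta$ is invertible for generic $\eta$, because it equals $\Sigma_{\Gamma,\Gamma}$ plus terms not involving $\Sigma_{\Gamma,\Gamma}$.

We have accounted for every required zero of the error covariance. Thus pairs $(\theta,\eta)$ with $\theta$ good and $\Delta$ invertible are coordinates on a dense open subset of $\Theta_{\widehat H}$. In these coordinates the covariance map is
$$(\theta,\eta)\mapsto\bigl(\phi_H(\theta),\ \eta,\ \rho_\theta(\eta)\bigr). \tag{4}$$
Since $H$ is tight, $\widehat H$ is locally identifiable and $df(\widehat H)=1$.

The key fact is that *the matrix $\phi_H(\theta)$ and the function $\rho_\theta$ determine $\theta$, without knowledge of $H$.* The function is bilinear in $\Sigma_{z,\Gamma}$ and $\Sigma_{V\cup\Gamma,w}$, so it determines $\Delta^{-1}\Xi^T$. The columns of this matrix indexed by $\Gamma$ form $\Delta^{-1}$. We therefore recover $\Xi$, and with it each linear map $\Sigma_{V,g_j}\mapsto\lambda_{g_j}$ in (2).

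The row space of that map is the column space of $F_j$. The columns of $I-\Lambda$ are independent, so intersecting these spaces over all $j$ with $v\in I_j$ leaves the line spanned by column $v$. Its $v$th entry is $1$, which fixes the scale. This recovers $\Lambda$, and then $\Omega=(I-\Lambda)^T\phi_H(\theta)(I-\Lambda)$.

A generic $\Sigma_{V,V}$ has finitely many preimages $\theta$, all good. By the key fact their functions $\rho_\theta$ are distinct, so they take distinct values at generic $\eta$. The generic fiber of (4) is therefore a single point, and $\widehat H$ is identifiable.

Finally, suppose $M(\widehat H)=M(\widehat{H'})$ for tight $H,H'$. Fix a generic $\theta$ for $H$. For generic $\eta$, the point (4) also equals $(\phi_{H'}(\theta'),\eta,\rho_{\theta'}(\eta))$ for some good $\theta'$ of $H'$. Only finitely many $\theta'$ satisfy $\phi_{H'}(\theta')=\phi_H(\theta)$. One of them must therefore work for a Zariski dense set of $\eta$, which gives $\rho_{\theta'}=\rho_\theta$. By the key fact, $\theta'=\theta$. All edge parameters of both graphs are nonzero, so $H'=H$. □

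### Graphs Solved by the Half-Trek Criterion

**Lemma 5.** *There are $(16/e)^{(1-o(1))N}$ tight graphs $H$ on $n$ nodes such that Algorithm 2 finds $f_{\widehat H}$ from $\widehat H$. Among them, $4^{(1-o(1))N}$ are recursive, and $2^{(1-o(1))N}$ are recursive and bow-free.*

*Proof.* Choose a root, and make it both a parent and an instrument of every other node. Put $d=\lfloor\sqrt{n-1}\rfloor$, and arrange $d^2$ other nodes in $d$ columns and levels $0,\dots,d-1$.

For each node $v$ at level $j$ and each column other than its own, choose a set of parents in that column. Choose an equally large set of instruments in that column from the levels below $j$. Join every pair of nodes by a bidirected edge unless one is an instrument of the other.

Nodes in the same column are siblings. We can therefore match instruments to parents within each column, and the root to itself, as the half-trek criterion requires. Ordering the root first and the grid by levels shows that $H$ is identifiable. It has as many directed edges as missing bidirected edges, so it is tight.

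In $\widehat H$, use the instruments $I_j$ for $g_j$ and $\Gamma$ for $w$. Any two parents of a node are joined by an unblocked path, either through the root or along a bidirected edge in $\Gamma$. Each connected edge set of CTP thus contains all edges into its head, and the run with these instruments is sound.

The node $z$ has no parents, is not a sibling of $w$, and has the half-trek $z\leftrightarrow g_1\to w$. The algorithm uses it as a leftover instrument for $w$. The output equates $\sigma_{zw}$ to an expression not involving $\sigma_{zw}$, so it is not an identity.

Different choices give different graphs. For each node at level $j$ and each other column, the number of choices is
$$\sum_i\binom di\binom ji=\binom{d+j}{j}=\exp\bigl(d\,h(j/d)-O(\log d)\bigr).$$
The total is $\prod_{j<d}\binom{d+j}{j}^{d(d-1)}=\exp(\kappa n^2-O(n^{3/2}\log n))$.

Restricting parents to lower levels gives recursive graphs and replaces $\binom{d+j}j$ by $\binom{2j}j$. Requiring the parents to be the instruments gives recursive bow-free graphs and replaces it by $2^j$. These yield the other two counts. □

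### General Graphs

Let $\varphi_1,\dots,\varphi_b$ and $\psi_1,\dots,\psi_b$ be vectors in $\mathbb C^b$ with algebraically independent entries, and let $e_1,\dots,e_b$ be the standard basis. Each of the three families
$$\{e_i\otimes e_j\},\qquad\{\varphi_i\otimes e_j\},\qquad\{e_i\otimes\psi_j\} \tag{5}$$
is a basis of $\mathbb C^b\otimes\mathbb C^b$.

We use the following result of Talagrand (1994). Select elements of a finite set independently with probability $p\in[1/4,1/3]$. Let $\mu(p)$ be the probability of an increasing event, and let $\gamma$ be the largest probability that a given element is pivotal for it. Then
$$\mu'(p)\ge c\,\mu(p)(1-\mu(p))\ln(1/\gamma)$$
for an absolute constant $c>0$. We also use Russo's formula, which says that $\mu'(p)$ is the sum of the pivotal probabilities.

**Lemma 6.** *The $3b^2$ vectors in (5) contain $(27/4)^{(1-o(1))b^2}$ bases.*

*Proof.* Let $\mathcal R$ contain each vector independently with probability $p$. For a vector $u$ in (5), let $\mu_u(p)$ be the probability that $\mathcal R\setminus\{u\}$ spans $u$.

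The collection of dependent subsets is unchanged by permuting the $\varphi_i$, the $\psi_j$, or the standard basis in either tensor factor. Indeed, each operation amounts to renaming the independent entries. These symmetries are transitive on each family. Those that fix $u$ move every other vector in an orbit of size at least $b-1$.

If $\gamma>b^{-1/2}$, Russo's formula therefore gives $\mu_u'\ge(b-1)b^{-1/2}$. Otherwise we apply Talagrand's inequality. In both cases, for an absolute $c'>0$ and all large $b$,
$$\frac{d}{dp}\ln\frac{\mu_u}{1-\mu_u}\ge c'\ln b. \tag{6}$$

The family of $u$ is independent, so at most $|\mathcal R|$ of its members lie in the span of $\mathcal R$. Taking expectations gives $\mu_u(p)\le3p$. Fix a small $\delta>0$. Then $\mu_u(1/3-\delta)\le1-3\delta$, and (6) implies $\mu_u(1/3-2\delta)=o(1)$.

Take $p=1/3-2\delta$. With probability tending to one, $\mathcal R$ has $(1-6\delta+o(1))b^2$ members, and only $o(b^2)$ of them are spanned by the others. Deleting those members leaves an independent set, which extends to a basis within (5). So $\mathcal R$ differs from a basis in at most $7\delta b^2$ positions.

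Let $\mathrm{Ent}$ denote binary entropy in natural units. Each such $\mathcal R$ has probability $\exp(-3b^2\mathrm{Ent}(p)+o(b^2))$, so there are at least $\exp(3b^2\mathrm{Ent}(p)-o(b^2))$ of them. At most $\exp(3b^2\mathrm{Ent}(7\delta/3))$ sets lie that close to any one basis. Divide, let $\delta\to0$, and use $3\,\mathrm{Ent}(1/3)=\ln(27/4)$. □

**Lemma 7.** *There are $(27/4)^{(1-o(1))N}$ tight graphs on $n$ nodes.*

*Proof.* Put $b=\lfloor\sqrt n\rfloor$. Divide all but fewer than $2b$ nodes into blocks of size $b$, grouped into twins $A,A^*$. Put all bidirected edges inside each $A\cup A^*$, and make each leftover node a sibling of every other node. All further edges will join blocks from different twin pairs.

Evaluate the differential at $\Lambda=0$ and the following symmetric $\Omega$. It has one block $\Omega_{A,A^*}$ of algebraically independent entries for each twin pair, together with its transpose, and zeros elsewhere. At this point
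$$d\Sigma=d\Omega+d\Lambda^T\Omega+\Omega\,d\Lambda .$$
The variances and the bidirected edges already placed each control their own entry of $d\Sigma$. For blocks $A,E$ from different twin pairs,
$$d\Sigma_{A,E}=d\Omega_{A,E}+\Omega_{A,A^*}\,d\Lambda_{A^*,E}+(d\Lambda_{E^*,A})^T\,\Omega_{E^*,E}.$$
The bidirected edges between $A$ and $E$, the edges from $A^*$ to $E$, and the edges from $E^*$ to $A$ thus contribute the three families in (5). Each possible edge contributes to exactly one unordered pair $\{A,E\}$.

Choose a basis for each such pair and include the corresponding edges. The differential is then square, block diagonal, and invertible, so the graph is tight. There are $(1-o(1))N/b^2$ pairs, and Lemma 6 gives the count. □

## Limits of Overidentification

### Completeness

**Theorem 3.** *Consider the constraints of graphs on $n$ labeled nodes with one degree of freedom.*

*(i) Identifiable graphs have $(27/4)^{(1+o(1))N}$ distinct constraints.*

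*(ii) Algorithm 2 finds $(16/e)^{(1+o(1))N}$ constraints. For any $k=o(n)$ with $k\ge1$, the number of $k$-derivable constraints is also $(16/e)^{(1+o(1))N}$. Both counts hold whether or not the graphs are required to be identifiable.*

*(iii) Every constraint in (i) is $n$-derivable. For large $n$, the fraction of them that are $\lfloor n/15\rfloor$-derivable is at most $e^{-n^2/600}$.*

*(iv) Recursive graphs have $4^{(1+o(1))N}$ distinct constraints, and recursive bow-free graphs have $2^{(1+o(1))N}$. Algorithm 2 attains these rates within the respective classes.*

*Proof.* Put $q=2\lceil\log_2n\rceil$. Apply Theorem 2 to the graphs of Lemmas 5 and 7 on $n-q-2$ nodes. This gives all the lower bounds, using Lemma 1(i) for $k$-derivability.

An identifiable graph with one degree of freedom has $N-1$ edges. There are at most $\binom{3N}{N-1}\le(27/4)^N$ such graphs, which proves (i). Lemma 1 and Theorem 1 give the upper bounds in (ii).

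The first claim of (iii) is Lemma 1(ii). The second follows from (i) and Theorem 1, since
$$\tfrac12\ln\tfrac{27}4-\kappa-\tfrac1{15}=0.0018\ldots>\tfrac1{600}.$$

For (iv), there are at most $n!\,4^N$ recursive graphs. Recursive bow-free graphs are identifiable (Brito and Pearl 2002), so those with one degree of freedom have exactly one nonadjacent pair. There are at most $n!\,N\,2^{N-1}$ of them. □

### Constraint-Based Discovery

Suppose the graph $G$ is unknown. A *test* submits a nonzero polynomial and learns, without error, whether it vanishes on $M(G)$. Any algorithm that recovers $M(G)$ must at least decide whether $df(G)=0$.

Some restriction on tests is needed, since a single product could contain every candidate constraint. We allow each test $2^{o(n^2)}$ distinct irreducible factors. This admits all irreducible polynomials and all minors.

It also admits the output of Algorithm 2, with denominators cleared, whenever each edge set contains all edges into its head. By Cramer's rule, the $i$th column of $I-\Lambda$ to be solved is then proportional to a polynomial vector of degree $d_i\le n+\sum_{j<i}d_j$. The output therefore has degree $2^{O(n)}$. Van Ommen (2024) uses a degree recursion of this kind for bow-free graphs.

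**Theorem 4.** *Consider adaptive randomized algorithms that use such tests and decide whether $df(G)=0$ with success probability at least $2/3$. The optimal worst-case number of tests is $c^{(1+o(1))N}$, where $c=2$ if $G$ is known to be recursive and bow-free, $c=4$ if it is known to be recursive, and $c=27/4$ if it is known to be identifiable.*

*Proof.* Let $\mathcal F$ be the set of constraints of the class, as counted in Theorem 3. Suppose an algorithm makes at most $j$ tests, each with at most $s$ irreducible factors.

Each class contains the complete bidirected graph, on which every test is answered negatively. Fix the algorithm's random choices and run it on that graph. At most $js$ members of $\mathcal F$ divide a submitted polynomial. Every other member produces the same answers and the same decision. Averaging over $\mathcal F$ and the random choices gives $js/|\mathcal F|\ge\frac23-\frac13$. This proves the lower bounds.

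For the upper bounds, choose for each graph in the class with $df(G)>0$ an irreducible polynomial vanishing on $M(G)$, and test them all. There are at most $n!\,4^N$ recursive graphs and at most $\sum_{i\le N}\binom{3N}i\le(27/4)^N$ identifiable graphs. In the bow-free case it suffices to use graphs with $N-1$ edges, since any sparser graph extends to one of these by adding bidirected edges. □

## Conclusion

For models with one degree of freedom, the algorithm of CTP finds as many constraints, to leading exponential order, as any derivation of sublinear width. On recursive models that rate is the rate of all constraints. With feedback it is $16/e$ against $27/4$, and almost all constraints of identifiable models require derivations of linear width in every equivalent graph.

We have not determined the exact rate for widths proportional to $n$. It also remains open whether adding determinantal or conditional instrument steps can raise the base above $16/e$.
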